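# Minimax Regret by Bayes Mixtures Revisited, with an Exact Criterion for One-Parameter Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized maximum likelihood (NML) is the minimax predictor under logarithmic loss. Barron, Roos and Watanabe (2014) represented it as a mixture with signed weights and asked which families admit nonnegative weights. We study this question for one-parameter exponential families on a finite alphabet. For every such family we construct an explicit prior whose worst-case regret exceeds the minimax value by an exponentially small amount, where the previous general guarantee was $o(1)$. For non-lattice families we then settle the question at large sample sizes: NML is a Bayes mixture if and only if the maximum likelihood estimator, as a function of the empirical mean, extends holomorphically to a vertical strip. Otherwise the excess regret of the best prior is $e^{-\Theta(n)}$. On three letters we compute the boundary between the two cases. For lattice families the criterion is sufficient, and we show that it is not always necessary.

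## 1 Introduction

Bayes mixtures are the usual way to predict a sequence almost as well as the best member of a parametric family. Under logarithmic loss, however, the optimal predictor is defined without any prior. Our aim is to measure what is lost by insisting on a prior, and to decide when nothing is lost.

We work with i.i.d. models $p_\theta(a)\propto h(a)e^{\theta T(a)}$ on a finite alphabet $\mathcal A$, with $\min T=0$ and $\max T=1$. The regret of a distribution $q$ on a sequence $a^n$ is $\ln(\sup_\theta p_\theta(a^n)/q(a^n))$. Shtarkov (1987) showed that the worst-case regret is uniquely minimized by
$$\mathrm{NML}_n(a^n)=\frac{\sup_\theta p_\theta(a^n)}{C_n},\qquad C_n=\sum_{a^n}\sup_\theta p_\theta(a^n).$$
A prior $\pi$, which may depend on $n$, defines the mixture $q_\pi=\int p_\theta\,\pi(d\theta)$. The best mixture has worst-case regret $\ln C_n+\Delta_n$, where
$$\Delta_n=\min_\pi\max_{a^n}\ln\frac{\mathrm{NML}_n(a^n)}{q_\pi(a^n)}\ \ge 0.$$
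Thus $\Delta_n=0$ exactly when NML is a Bayes mixture.

Let $\hat\theta:(0,1)\to\mathbb R$ map the empirical mean of $T$ to the maximum likelihood estimate. We prove that, for all large $n$,
$$\begin{cases}\Delta_n=0&\text{if }\hat\theta\text{ extends holomorphically to }\{0<\operatorname{Re}m<1\},\\ e^{-Cn}\le\Delta_n\le e^{-cn}&\text{otherwise.}\end{cases}\tag{1}$$
Only the lower bound needs an assumption, namely that $T$ takes an irrational value. This is the generic situation once $T$ takes three values. It covers Zipf's law on three or more letters, and temperature scaling of a softmax with generic logits. The bounds concern all sequences, including those whose estimate is $\pm\infty$.

### 1.1 Novelty of the Results

Most earlier comparisons of Bayes mixtures with NML are asymptotic. Xie and Barron (2000) obtained $\Delta_n\to0$ for multinomials by modifying Jeffreys' prior near the boundary, and Watanabe and Roos (2015) did so with horizon-dependent Dirichlet priors. Takeuchi and Barron (2024) treat one-dimensional exponential families on their whole parameter space. They also show that mixtures within a non-exponential family generally fail to be asymptotically minimax. We know of no earlier exponential rate for a general family.

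Barron, Roos and Watanabe (2014) raised the exact question. They proved that signed representations exist, found nonnegative weights numerically for Bernoulli trials, and gave a model with three distributions and one observation that requires negative weights. Bartlett et al. (2013) solved a horizon-independent version for conditional NML. There the answer consists essentially of the Gaussian, Gamma and Tweedie-$3/2$ families.

Finding a mixture equal to a power of the maximized likelihood ratio amounts to inverting a two-sided Laplace transform. We use this reduction, which appears in Kaufmann and Koolen (2021, Appendix C) together with its solution for Gaussian and Gamma distributions. Letac (2022) studies the same transform under the name of duality and treats the families with quadratic or cubic variance function. In our terms, his results give $\Delta_n=0$ for the Bernoulli and binomial families. He also uses analyticity to show that certain duals do not exist.

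Two difficulties separate these results from (1). A general family has no closed-form inverse transform, so its positivity must be proved by other means. Conversely, NML prescribes only finitely many values of the transform, so the absence of a dual does not rule out a prior.

### 1.2 Illustration on a Simple Example

Take three letters and $h\equiv1$. Before rescaling, let $T$ take the values $(0,1,\sqrt5)$. Then NML is exactly a Bayes mixture for all large $n$.

Now let the values be $(0,1,\pi)$. For all large $n$, every representation of NML as a mixture of the $p_\theta$ has negative weights, and this remains true for every $h$. A proper prior nevertheless reproduces all NML probabilities up to a factor $1+O(e^{-cn})$. These claims follow from Theorems 4, 6 and 9.

## 2 Bayes Mixtures and Laplace Transforms

This section fixes the model, reduces the problem to one about Laplace transforms, and introduces the objects from which the prior is built. Unless stated otherwise, constants depend only on the family.

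### 2.1 Exponential Families on a Finite Alphabet

Let $h>0$. Let $0=t_0<\dots<t_k=1$ be the values of $T$, and let $w_j$ be the total $h$-mass of $\{T=t_j\}$. Then
$$p_\theta(a)=\frac{h(a)e^{\theta T(a)}}{Z(\theta)},\qquad Z(\theta)=\sum_{j=0}^k w_je^{t_j\theta}.$$
The family is *lattice* if all $t_j$ are rational, and their least common denominator is then its *degree*.

The mean map $\mu=Z'/Z$ is meromorphic on $\mathbb C$. It maps $\mathbb R$ increasingly onto $(0,1)$, with inverse $\hat\theta$. The function
$$I(s)=\sup_{\theta\in\mathbb R}\{\theta s-\ln Z(\theta)\}$$
is continuous on $[0,1]$. On $(0,1)$ it satisfies $I'=\hat\theta$ and $I''\ge4$, because the variance of $T$ is at most $1/4$.

Let $M_n$ be the set of possible empirical means $s=\frac1n\sum_iT(a_i)$. With $h(a^n)=\prod_ih(a_i)$, we have
$$\sup_\theta p_\theta(a^n)=h(a^n)e^{nI(s)}.$$
Priors may charge the limits $\theta=\pm\infty$, so the minimum defining $\Delta_n$ is attained by compactness. Throughout we write $m=x+iy$ and $\mathcal S=\{0<x<1\}$.

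### 2.2 A General Method for Comparing Mixtures with NML

**Lemma 1.**

(i) *Let $\nu$ be a nonnegative measure on $\mathbb R$ and $L(s)=\int e^{n\theta s}\nu(d\theta)$. Suppose that $|L(s)e^{-nI(s)}-1|\le\varepsilon<1$ for all $s\in M_n$, or for all $s\in(0,1)$. Then $\pi\propto Z^n\nu$ is a proper prior, and*
$$\max_{a^n}\left|\ln\frac{q_\pi(a^n)}{\mathrm{NML}_n(a^n)}\right|\le\ln\frac{1+\varepsilon}{1-\varepsilon}.$$

(ii) *There are a constant $A$ and holomorphic functions $f_n$ on $\mathcal S$ such that $|f_n|\le e^{An}$ and*
$$|f_n(s)-e^{nI(s)}|\le\Delta_ne^{An}\qquad\text{for all }s\in M_n\cap(0,1).$$

*Proof.* (i) A bound on $(0,1)$ extends to $[0,1]$ by monotone convergence on each half-line of $\theta$. Hence $\int p_\theta(a^n)Z^n\,d\nu=h(a^n)L(s)$ is within a factor $1\pm\varepsilon$ of the maximized likelihood. Summing over $a^n$ shows that the mass of $Z^n\nu$ is within the same factor of $C_n$.

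(ii) Let $\pi$ be optimal and put $f_n(m)=C_n\int_{\mathbb R}e^{n\theta m}Z(\theta)^{-n}\pi(d\theta)$. This function is holomorphic on $\mathcal S$ and bounded by $|\mathcal A|^ne^{n\max I}$. We have $q_\pi\ge(1-\Delta_n)\mathrm{NML}_n$, and both distributions sum to one, so $|q_\pi-\mathrm{NML}_n|\le\Delta_n$ pointwise. Multiply this by $C_n/h(a^n)$. Atoms at $\pm\infty$ contribute nothing when $0<s<1$. ∎

### 2.3 Complex Chords

By Lemma 1, we need to write $e^{nI}$ as a positive combination of exponentials of affine functions. We will use the chords of $I$ through pairs of conjugate complex points. The next two lemmas are proved in Appendix A.

**Lemma 2.** *There are $\rho,c>0$ such that $\hat\theta$ and $I$ extend holomorphically to*
$$U=\{m:\operatorname{dist}(m,[0,1])<2\rho\}\setminus\big((-\infty,0]\cup[1,\infty)\big),$$
*with the following properties.*

(a) *On $U\cap\{y>0\}$, the function $\operatorname{Im}\hat\theta$ is positive and bounded.*

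(b) *$I$ is continuous up to the real axis from above. So is $\hat\theta$, except at $0$ and $1$, where $\operatorname{Re}\hat\theta$ tends to $-\infty$ and $+\infty$ respectively.*

(c) *The function $\sigma(\xi)=\operatorname{Im}I(\xi+i0)$ satisfies $\sigma(-u)\le-cu$ and $\sigma(1+u)\ge cu$ for $0\le u\le\rho$.*

For $m\in U$ with $y>0$, define
$$\tau(m)=\frac{\operatorname{Im}I(m)}{y},\qquad \ell_m(s)=I(m)+\tau(m)(s-m),\qquad J(m)=\hat\theta(m)-\tau(m).$$
For real $s$ we have $\ell_m(s)=\operatorname{Re}I(m)+\tau(m)(s-x)$. So $\ell_m$ is a real affine function, and it interpolates $I$ at $m$ and $\bar m$. Near $[0,1]$, these chords lie below the graph of $I$.

**Lemma 3.** *There is $0<\delta<\min(\rho,1)/2$ such that, with $B=[-\delta,1+\delta]\times(0,\delta]$,*
$$\ell_m(s)\le I(s)-|s-m|^2\qquad\text{for all }m\in B,\ s\in[0,1].$$

## 3 A New Prior with Exponentially Small Excess Regret

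### 3.1 Main Result

For $m\in B$, define the real number
$$D(m)=I(m)-\tau(m)\,m+\ln Z(\tau(m))=\ell_m(0)+\ln Z(\tau(m)).$$
This is the Kullback–Leibler divergence to $p_{\tau(m)}$, continued analytically to the complex mean $m$.

**Theorem 4.** *Consider any one-parameter exponential family on a finite alphabet. Draw $m\in B$ with density proportional to*
$$|J(m)|^2e^{nD(m)},$$
*and let $\pi_n$ be the law of $\tau(m)$. For all large $n$ this prior is well defined, and*
$$\Delta_n\le\max_{a^n}\left|\ln\frac{q_{\pi_n}(a^n)}{\mathrm{NML}_n(a^n)}\right|\le Cn\,e^{-\delta^2n}.$$

### 3.2 Discussion

The bound is two-sided, so it passes to marginals by summation and to conditionals by division. On every history, the Bayes predictions agree with the minimax predictions up to a factor $1+O(ne^{-\delta^2n})$.

The relation with Jeffreys' prior can be seen informally. Near an interior point $x$ with variance $V$, we have $\tau\approx\hat\theta(x)$, $J\approx iy/V$ and $D\approx-y^2/(2V)$. Integrating out $y$ leaves $V^{-1/2}dx$. The exact formula supplies the corrections, including those at the boundary, which come partly from the regions $x<0$ and $x>1$.

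Positivity arguments of a related kind are known in matrix analysis. The integration along level curves of $\tau$ in Section 4.2 is a device from Stahl's proof of the BMV conjecture (Stahl, 2013; Eremenko, 2015). Heinävaara (2023) represents trace functions by positive measures built from non-real roots.

### 3.3 Proof of Theorem 4

Fix $s\in(0,1)$ and regard $\ell=\ell_m(s)$ as a function of $m$. Differentiating its definition gives
$$J\,dm=d\ell+(m-s)\,d\tau.\tag{2}$$
Since $\ell$ and $\tau$ are real, the real and imaginary parts of (2) yield
$$y\,d\tau=\operatorname{Im}(J\,dm),\qquad y\,d\ell\wedge d\tau=|J|^2\,dx\wedge dy.\tag{3}$$
Consider the real one-form
$$\omega=e^{n\ell}\big(d\arg(m-s)-ny\,d\tau\big).$$
By (2), we have $d\big(e^{n\ell}\,dm/(m-s)\big)=-ne^{n\ell}\,d\tau\wedge dm$. Taking imaginary parts gives $d(e^{n\ell}\,d\arg(m-s))=ne^{n\ell}\,dy\wedge d\tau$. Also,
$$d(ne^{n\ell}y\,d\tau)=ne^{n\ell}\,dy\wedge d\tau+n^2e^{n\ell}y\,d\ell\wedge d\tau.$$
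Subtracting and using (3), we find
$$d\omega=-n^2e^{n\ell}|J|^2\,dx\wedge dy.$$
We apply Stokes' theorem on $B\cap\{y\ge\epsilon\}$ and let $\epsilon\downarrow0$.

**The bottom side.** Its contribution is
$$-\int_{-\delta}^{1+\delta}e^{n\ell}\left(\frac{\epsilon}{(x-s)^2+\epsilon^2}+n\operatorname{Im}\hat\theta(x+i\epsilon)\right)dx.$$
Lemma 3 gives $\ell\le I(s)$, and $\ell\to I(s)$ as $m\to s$. The first term therefore tends to $-\pi e^{nI(s)}$.

The second term has a bounded integrand by Lemma 2(a). For $x\in(0,1)$ we have $\operatorname{Im}\hat\theta\to0$. For $x\notin[0,1]$, Lemma 2(c) gives $\tau\cdot(s-x)\to-\infty$, so $e^{n\ell}\to0$. By dominated convergence this term vanishes in the limit.

Let $\Gamma$ denote the other three sides. We have shown that
$$e^{nI(s)}=\frac{n^2}{\pi}\iint_Be^{n\ell_m(s)}|J(m)|^2\,dx\,dy+\frac1\pi\int_\Gamma\omega,\tag{4}$$
provided that the last integral converges absolutely.

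**The other sides.** On $\Gamma$ we have $|m-s|\ge\delta$, so $v:=I(s)-\ell\ge\delta^2$. The function $\hat\theta$ is bounded on $\Gamma$, and $\tau$ is bounded on the top side. On the vertical sides,
$$\delta|\tau|\le|\ell-\operatorname{Re}I(m)|\le v+C.$$
Thus $|J|\le C(1+v)$ on $\Gamma$. Since $(1+v)e^{-nv}$ decreases in $v\ge0$, it follows from (3) that
$$\int_\Gamma|\omega|\le Cn\,e^{-\delta^2n}e^{nI(s)},$$
with $C$ independent of $s$ and $n$.

Let $\nu_n$ be the image under $\tau$ of the measure $\frac{n^2}{\pi}e^{n\ell_m(0)}|J|^2\,dx\,dy$ on $B$. As $\ell_m(s)=\ell_m(0)+\tau(m)s$, the first term of (4) equals $\int e^{n\theta s}\nu_n(d\theta)$. Lemma 1(i) completes the proof, because $Z^n\nu_n\propto\pi_n$. ∎

## 4 Exactly Minimax Bayes Mixtures

We now determine when the remainder in Theorem 4 can be removed.

### 4.1 A General Criterion

**Definition 5.** The family has the *strip property* if $\hat\theta$ extends holomorphically to $\mathcal S$.

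**Theorem 6.**

(i) *If the family has the strip property, then $\Delta_n=0$ for all large $n$. An exactly minimax prior has density proportional to $Z(\theta)^ng_n(\theta)$, where*
$$g_n(\theta)=\frac{n}{2\pi i}\int_{1/2-i\infty}^{1/2+i\infty}e^{n(I(m)-\theta m)}\,dm.$$

(ii) *If the family is non-lattice and lacks the strip property, then there is $C$ such that $\Delta_n\ge e^{-Cn}$ for all large $n$.*

Together with Theorem 4, this gives (1). In particular, the NML distribution of a non-lattice family is a Bayes mixture either for all large $n$ or for only finitely many $n$.

The proof uses two lemmas, established in Appendix A.

**Lemma 7.** *Let $\eta>0$. Every connected subset of $\mathbb C$ on which $\mu$ is finite and $\operatorname{Im}\mu\ge\eta$ is bounded.*

**Lemma 8.** *Assume the strip property. For every $\eta>0$ there are $c_\eta,C_\eta>0$ such that, for $0<x<1$ and $y\ge\eta$,*
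$$|\hat\theta(m)|\le C_\eta,\qquad\operatorname{Im}\hat\theta(m)\ge c_\eta,\qquad\int_\eta^\infty|\hat\theta'(x+iv)|\,dv\le C_\eta.$$

### 4.2 Proof of Sufficiency

The function $I$ is now holomorphic on $\mathcal S\cup U$. Since $\partial_y\operatorname{Re}I=-\operatorname{Im}\hat\theta$, Lemma 8 shows that $e^{nI}$ decays exponentially as $|y|\to\infty$, uniformly in $x\in(0,1)$.

The line defining $g_n$ can therefore be moved to any $x\in(0,1)$, which gives $g_n(\theta)=O(e^{-nx\theta})$ for each such $x$. Fourier inversion yields
$$\int e^{n\theta s}g_n(\theta)\,d\theta=e^{nI(s)},\qquad0<s<1.$$
By Lemma 1(i), it remains to show that $g_n>0$ for large $n$.

Conjugate symmetry and Cauchy's theorem give
$$\frac\pi n\,g_n(\theta)=\operatorname{Im}\int_\gamma e^{n(I(m)-\theta m)}\,dm.\tag{5}$$
Here $\gamma$ is any path that starts in $(0,1)$, stays in the upper half of $\mathcal S\cup U$, and ends with a vertical half-line in $\mathcal S$.

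The function $\tau$ extends smoothly across $(0,1)$, where it equals $\hat\theta$. It satisfies $\partial_x\tau=\operatorname{Im}\hat\theta/y>0$ for $y>0$, and $\partial_x\tau=\hat\theta'>0$ on $(0,1)$. So the level curve $\{\tau=\theta\}$ starting at $\mu(\theta)$ is a graph over $y$. On this curve the exponent $I(m)-\theta m=\ell_m(0)$ is real. Its contribution to (5) is therefore the positive quantity $\int e^{n\ell_m(0)}dy$. We start $\gamma$ along this curve and show that the rest of the path contributes less.

**Step 1: large $|\theta|$.** Fix $r\in(0,\delta)$ such that $\operatorname{Re}\hat\theta<0$ and $\operatorname{Re}I\ge I(0)-\delta^2/4$ whenever $|x|\le r$ and $0<y\le r$. With $c$ from Lemma 2(c), put
$$u=\frac{\delta^2}{4|\theta|},\qquad y_0=\frac{cu}{|\theta|}.$$
Choose $R$ so large that:

- $|\hat\theta|\le R$ on the top side of $B$;
- $\tau>-R$ on the top side and on the segment $\{r+iy:0\le y\le\delta\}$;
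- $\operatorname{Re}I-\delta R/2\le I(0)-\delta^2$ on the left side of $B$;
- $u<r$ and $y_0<r$ whenever $|\theta|\ge R$.

Let $\theta\le-R$. The level curve starts in $(0,r)$ and can meet neither the segment $x=r$ nor the top side. It therefore reaches the left side of $B$. Let $\gamma$ follow it there, go up to $m_0=-\delta+i\delta$, go right to $x_0+i\delta$ for some $x_0\in(0,1)$, and then go vertically to infinity.

*The level curve.* For $0<y<y_0$, the identity $\partial_y\operatorname{Im}I=\operatorname{Re}\hat\theta$ gives $\operatorname{Im}I(-u+iy)\le-cu$, and hence $\tau(-u+iy)<\theta$. Below height $y_0$ the curve thus stays in $-u<x<r$. There,
$$\ell_m(0)=\operatorname{Re}I(m)+|\theta|x\ge I(0)-\delta^2/2.$$
Its contribution to (5) is at least
$$\frac{c\delta^2}{4\theta^2}\,e^{n(I(0)-\delta^2/2)}.\tag{6}$$

*The left side.* Here the integrand has modulus
$$e^{n(\operatorname{Re}I-\delta|\theta|)}\le e^{-\delta|\theta|/2}e^{n(I(0)-\delta^2)}\le C\theta^{-2}e^{n(I(0)-\delta^2)}.\tag{7}$$

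*The rest of the path.* Two integrations by parts give
$$\int_{m_0}^{x_0+i\infty}e^{n(I-\theta m)}dm=e^{n(I(m_0)-\theta m_0)}\left(\frac1{n\theta}+\frac{\hat\theta(m_0)}{n\theta^2}\right)+\frac1{\theta^2}\int_{m_0}^{x_0+i\infty}\left(\hat\theta^2+\frac{\hat\theta'}n\right)e^{n(I-\theta m)}dm.$$
The first term on the right is bounded as in (7). The quantity $\operatorname{Re}(I-\theta m)$ is nondecreasing along the horizontal piece, because $|\hat\theta|\le|\theta|$ there. Along the vertical piece it decreases at rate at least $c_\delta$. By Lemma 8, the second term has modulus at most
$$C\theta^{-2}\exp\big(n\operatorname{Re}I(x_0+i\delta)+n|\theta|x_0\big),$$
with $C$ independent of $x_0$, $n$ and $\theta$.

The integral does not depend on $x_0$, so we let $x_0\downarrow0$. Lemma 3 gives $\operatorname{Re}I(i\delta)=\ell_{i\delta}(0)\le I(0)-\delta^2$. This piece therefore also obeys the final bound in (7).

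Comparing with (6) shows that $g_n>0$ on $(-\infty,-R]$ for all large $n$. Replacing $T$ by $1-T$ replaces $g_n(\theta)$ by $e^{-n\theta}g_n(-\theta)$. After enlarging $R$, the same conclusion holds on $[R,\infty)$.

**Step 2: $|\theta|\le R$.** By the implicit function theorem and compactness, there is $\eta\in(0,\delta]$ such that all these level curves exist in $\mathcal S$ up to height $\eta$ and are jointly continuous in $(\theta,y)$. Let $\gamma$ follow the curve to height $\eta$ and then go vertically.

On the curve, $I(m)-\theta m=D(m)-\ln Z(\theta)$. We have $D=0$ at $y=0$, while Lemma 3 with $s=\mu(\theta)$ gives $D\le-y^2$. Choose $\eta'>0$, independently of $\theta$, such that $D\ge-\eta^2/2$ up to height $\eta'$. Then
$$\frac\pi n\,Z(\theta)^ng_n(\theta)\ge\eta'e^{-n\eta^2/2}-c_\eta^{-1}e^{-n\eta^2},$$
which is positive for large $n$. ∎

### 4.3 Proof of Necessity

Suppose that the family is non-lattice and that the lower bound fails for every $C$. Then $n^{-1}\ln\Delta_n\to-\infty$ along a subsequence, to which we restrict. Call a sequence $b_n$ *negligible* if $n^{-1}\ln|b_n|\to-\infty$. We use the functions $f_n$ of Lemma 1(ii) to deduce the strip property.

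**Step 1: from the sample means to a disc.** Fix $r>0$ such that the disc $|m-\frac12|\le10r$ lies in $U\cap\mathcal S$. On this disc, $e_n=f_n-e^{nI}$ is bounded by $e^{A'n}$ for some $A'$.

Let $t$ be an irrational value of $T$, and fix an integer $N\ge1$. There is $j_0$ such that $\{jt\bmod1:0\le j\le j_0\}$ meets every arc of length $1/(2N)$. For $n\ge4j_0$, every interval of length $1/(2Nn)$ in $[\frac14,\frac34]$ then contains a point $(l+jt)/n$ with integers $l,j\ge0$ and $l+j\le n$. Such a point belongs to $M_n$.

We can therefore choose $P=\lfloor2rNn\rfloor$ points $s_1<\dots<s_P$ in $M_n\cap[\frac12-r,\frac12+r]$ with $|s_j-s_l|\ge|j-l|/(2Nn)$. On the disc $|m-\frac12|\le r$, the moduli of their Lagrange basis polynomials sum to at most
$$\sum_{j=1}^P\frac{(4rNn)^{P-1}}{(j-1)!\,(P-j)!}=\frac{(8rNn)^{P-1}}{(P-1)!}\le e^{8rNn}.$$
Hermite's remainder formula on the circle of radius $10r$ now gives
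$$\sup_{|m-1/2|\le r}|e_n(m)|\le\Delta_ne^{(A+8rN)n}+\tfrac{10}9e^{A'n}(2/9)^P.\tag{8}$$
The first term is negligible for each $N$. Since $N$ is arbitrary, the left side is negligible.

**Step 2: injectivity.** Let $\mathcal D$ be the connected component of $\mu^{-1}(\mathcal S)$ that contains $\mathbb R$. The function
$$E(\theta)=e^{\theta\mu(\theta)}/Z(\theta)$$
is holomorphic and nonzero on $\mathcal D$. It satisfies $E'/E=\theta\mu'$, and it equals $e^{I\circ\mu}$ near $\hat\theta(\frac12)$.

The functions $f_n\circ\mu-E^n$ are $e^{O(n)}$ on compact subsets of $\mathcal D$. By Step 1 they are uniformly negligible on an open set. Hadamard's three-circles theorem, applied along chains of discs, makes them uniformly negligible on every compact subset of $\mathcal D$. Hence $(f_n\circ\mu)/E^n\to1$ locally uniformly. Taking logarithmic derivatives gives
$$\frac{f_n'(\mu(\theta))}{nf_n(\mu(\theta))}\longrightarrow\theta\qquad\text{for }\theta\in\mathcal D\text{ with }\mu'(\theta)\ne0.\tag{9}$$
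The left side depends on $\theta$ only through $\mu(\theta)$. So $\mu$ is injective on $\mathcal D$ away from its discrete set of critical points. By the open mapping theorem, it is injective on all of $\mathcal D$.

**Step 3: surjectivity.** The open set $\mu(\mathcal D)$ contains $(0,1)$ and is symmetric under conjugation. If it differs from $\mathcal S$, some vertical line has a lowest point $m_*=x+iy_*$ outside it with $y_*>0$.

The preimage in $\mathcal D$ of $\{x+iy:y_*/2\le y<y_*\}$ is connected, so it is bounded by Lemma 7. It thus has a limit point $\theta_*$ with $\mu(\theta_*)=m_*$. This point belongs to the open set $\mu^{-1}(\mathcal S)$ and to the closure of its component $\mathcal D$. Hence $\theta_*\in\mathcal D$, a contradiction.

The inverse of $\mu:\mathcal D\to\mathcal S$ is the required extension of $\hat\theta$. ∎

## 5 Refined Results for Three Letters and for Lattices

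### 5.1 The Phase Diagram on Three Letters

Let $T$ take the values $0,\alpha,1$. Replacing $T$ by $1-T$ if necessary, assume $\alpha\le\frac12$. Up to a translation of $\theta$, the law of $T$ depends on the weights only through
$$w=\frac{w_1}{w_0^{1-\alpha}w_2^{\alpha}}.$$
The function $A_\alpha(y)=\arctan(y/\alpha)-\alpha\arctan y$ increases from $0$ to $\pi(1-\alpha)/2$ on $(0,\infty)$. For $\frac13<\alpha<\frac12$, let $y_\alpha$ solve $A_\alpha(y)=\pi(3\alpha-1)/2$, and put
$$w_c(\alpha)=\frac{y_\alpha^{1-\alpha}(1+y_\alpha^2)^{\alpha/2}}{\alpha^\alpha(1-\alpha)^{1-\alpha}\sqrt{\alpha^2+y_\alpha^2}}.$$
Set $w_c(\frac12)=2$, and $w_c(\alpha)=0$ for $\alpha\le\frac13$.

**Theorem 9.** *The family has the strip property if and only if $w\le w_c(\alpha)$. Consequently, for irrational $\alpha$, NML is a Bayes mixture for all large $n$ when $w\le w_c(\alpha)$, and $\Delta_n=e^{-\Theta(n)}$ otherwise.*

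The proof is in Appendix B. The examples of Section 1.2 correspond to $w_c(1/\sqrt5)\approx2.04$ and $w_c(1/\pi)=0$.

### 5.2 Lattice Families

For a lattice family the set $M_n$ has only $O(n)$ points, which leaves more freedom in the choice of prior. The next result, proved in Appendix C, shows that Theorem 6(ii) needs its hypothesis, but that the obstruction returns on fine lattices.

**Proposition 10.**

(i) *If $\alpha=\frac12$ and $w\le2$, then $\Delta_n=0$ for every $n\ge1$. This includes the Poisson and geometric families truncated to $\{0,1,2\}$.*

(ii) *For $\alpha=\frac12$ and some $w>2$, the strip property fails but $\Delta_n=0$ for all large $n$.*

(iii) *Let $(h_j,T_j)$ be lattice families on a fixed alphabet, with degrees tending to infinity. Suppose that they converge to a family without the strip property. Then for every large $j$, the $j$-th family has $\Delta_n>0$ for all large $n$.*

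## 6 Conclusion

In a one-parameter exponential family on a finite alphabet, restricting the predictor to Bayes mixtures costs at most an exponentially small amount of regret. For non-lattice families, the complex singularities of the maximum likelihood estimator decide whether the cost is eventually zero.

We have not found a necessary and sufficient condition for a given lattice family, and our proofs do not cover general families with several parameters.

## Appendix A. Proofs of the Analytic Lemmas

### A.1 Proof of Lemma 2

In a far left half-plane we can write $\mu(\theta)=be^{t_1\theta+\epsilon(\theta)}$, where $b=t_1w_1/w_0$. The function $\epsilon$ is holomorphic, and $\epsilon,\epsilon'\to0$ as $\operatorname{Re}\theta\to-\infty$, uniformly in $\operatorname{Im}\theta$.

For $\operatorname{Re}\zeta$ sufficiently negative, the map $\theta\mapsto(\zeta-\ln b-\epsilon(\theta))/t_1$ is a contraction of the closed unit disc centred at $(\zeta-\ln b)/t_1$. Its fixed point solves $\mu(\theta)=e^\zeta$, is holomorphic in $\zeta$, and is real for real $\zeta$. Taking $\zeta=\ln m$ continues $\hat\theta$ to a small disc around $0$ slit along the negative axis, up to both sides of the slit, with
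$$\hat\theta(m)=\frac{\ln m-\ln b}{t_1}+o(1)\qquad(m\to0).$$
The singularity is integrable, so $I(m)=I(0)+\int_0^m\hat\theta$ is continuous at $0$. On the upper side of the slit, $\operatorname{Im}\hat\theta\to\pi/t_1$. This gives (b), (c) and the boundedness in (a) near $0$.

Replacing $T$ by $1-T$ replaces $I(m)$ by $I(1-m)$ and handles the point $1$. Between the two discs $\hat\theta$ is real-analytic, and the extensions fit together for small $\rho$.

Finally, $\mu\circ\hat\theta$ is the identity on $U$, so $\hat\theta(m)$ is not real when $y>0$. Since $\hat\theta'(\frac12)>0$, connectedness gives $\operatorname{Im}\hat\theta>0$. ∎

### A.2 Proof of Lemma 3

Let $\Xi=[-\rho,0]\cup[1,1+\rho]$. Apply Cauchy's formula on the $\rho$-neighbourhood of $[0,1]$, slit along $\Xi$. It gives
$$I(m)=G(m)+\frac1\pi\int_\Xi\frac{\sigma(\xi)}{\xi-m}\,d\xi,$$
where $G$ is holomorphic on the unslit neighbourhood and real on the real axis.

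Write square brackets for divided differences. For $y>0$ and $s\in(0,1)$, Newton's interpolation formula gives $I(s)-\ell_m(s)=|s-m|^2Q(m,s)$, where
$$Q(m,s)=G[m,\bar m,s]+\frac1\pi\int_\Xi\frac{\sigma(\xi)}{(\xi-s)\,|\xi-m|^2}\,d\xi.\tag{10}$$
Use (10) to define $Q$ for all $m$ in the neighbourhood and all $s\in[0,1]$. The first term is real and continuous. The integrand is nonnegative by Lemma 2(c), so Fatou's lemma shows that $Q$ is lower semicontinuous.

We check that $Q\ge2$ on $[0,1]^2$.

- For $x,s\in(0,1)$, we have $Q(x,s)=I[x,x,s]\ge\frac12\inf I''\ge2$.
- For $x\in(0,1)$ and $s\in\{0,1\}$, the bound follows by dominated convergence, since Lemma 2(a) gives $|\sigma(\xi)|\le C\operatorname{dist}(\xi,[0,1])$.
- For $x\in\{0,1\}$, the integral is $+\infty$ by Lemma 2(c).

The relatively open set $\{Q>1\}$ thus contains the compact set $[0,1]^2$. It therefore contains $B\times[0,1]$ for small $\delta$. This proves the lemma for $s\in(0,1)$, and the endpoints follow by continuity. ∎

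### A.3 Proof of Lemma 7

The function $\mu$ tends to $0$ as $\operatorname{Re}\theta\to-\infty$ and to $1$ as $\operatorname{Re}\theta\to+\infty$, uniformly in $\operatorname{Im}\theta$. So the real part is bounded on the set.

By Dirichlet's approximation theorem there are $Y_l\to\infty$ with $e^{it_jY_l}\to1$ for every $j$. For real $u$, put $\lambda_j=w_je^{t_ju}/Z(u)$. These numbers form a probability vector, and
$$\mu(u\pm iY_l)=\frac{\sum_jt_j\lambda_je^{\pm it_jY_l}}{\sum_j\lambda_je^{\pm it_jY_l}}.$$
This tends to the real number $\mu(u)$, uniformly in $u$. The set therefore misses the lines $\operatorname{Im}\theta=\pm Y_l$ for all large $l$. Being connected, it lies between two of them. ∎

### A.4 Proof of Lemma 8

By analytic continuation $\mu(\hat\theta(m))=m$ on $\mathcal S$, so $\hat\theta$ is injective. By Lemma 7, the image of $\mathcal S\cap\{y\ge\eta\}$ has compact closure. This closure misses $\mathbb R$, where $\mu$ is real. It lies in the upper half-plane by the sign argument of Section A.1. The first two bounds follow.

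The integral is the length of an injective curve contained in this compact set and in $\{\operatorname{Re}\mu=x\}$. The poles of $\mu=Z'/Z$ are simple. We can therefore cover the compact set by finitely many coordinate discs, with bi-Lipschitz holomorphic coordinates $\zeta$, in which $\mu=\text{const}+\zeta^p$ or $\mu=1/\zeta$. In each disc the level set is a real algebraic curve of degree at most $\max(p,2)$. Crofton's formula bounds its length independently of $x$. ∎

## Appendix B. Proof of Theorem 9

Normalize the weights to $(1,w,1)$. Put $w_*=\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}$, and for $0<\kappa<1$ define
$$H_\kappa(u)=e^{(1-\kappa)u}-e^{-\kappa u},\qquad K(m)=\frac{m-\alpha}{m^{1-\alpha}(1-m)^\alpha}.$$
The substitution $\theta=\ln\frac m{1-m}+u$ turns $\mu(\theta)=m$ into
$$H_\alpha(u)=wK(m).\tag{11}$$
Since $H_\alpha$ is an increasing bijection of $\mathbb R$, the strip property holds exactly when $H_\alpha^{-1}(wK(m))$ extends from $(0,1)$ to $\mathcal S$.

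**The map $H_\kappa$.** Let $u=\xi+i\phi$ with $0<\phi<\pi$. Then $\operatorname{Im}H_\kappa(u)>0$ and $H_\kappa'(u)\ne0$. For $\beta\in(0,\pi)$, the condition $\arg H_\kappa(u)=\beta$ reads
$$e^\xi\sin(\beta-(1-\kappa)\phi)=\sin(\beta+\kappa\phi).$$
The two angles lie on either side of $\beta$ and differ by less than $\pi$, so the sines cannot both be nonpositive. The solutions therefore form a single graph over
$$0<\phi<\min\left\{\frac\beta{1-\kappa},\frac{\pi-\beta}\kappa\right\}.$$
This curve starts at $u=0$, and $|H_\kappa|$ increases strictly along it. At its other end:

- if $\beta<\pi(1-\kappa)$, then $\xi\to+\infty$ and $|H_\kappa|\to\infty$;
- if $\beta>\pi(1-\kappa)$, then $\xi\to-\infty$ and $|H_\kappa|\to\infty$;
- if $\beta=\pi(1-\kappa)$, then $u$ tends to the critical point $\ln\frac\kappa{1-\kappa}+i\pi$, where $|H_\kappa|=\kappa^{-\kappa}(1-\kappa)^{-(1-\kappa)}$.

In particular, $H_\alpha$ maps $\{|\operatorname{Im}u|<\pi\}$ conformally onto the plane minus the two rays $\{\lambda e^{\pm i\pi(1-\alpha)}:\lambda\ge w_*\}$.

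**The map $K$.** A direct computation gives
$$w_*K(m)=H_{1-\alpha}\left(\ln\frac m{1-m}-\ln\frac\alpha{1-\alpha}\right).$$
The argument of $H_{1-\alpha}$ maps the upper half-plane conformally onto $\{0<\operatorname{Im}u<\pi\}$. Hence $K'\ne0$ in the upper half-plane, and
$$\mathcal C=\{m:y>0,\ \arg K(m)=\pi(1-\alpha)\}$$
is a curve starting at $\alpha$, along which $|K|$ increases from $0$.

If $\alpha=\frac12$, this curve is the half-line $x=\frac12$, and $|K|$ increases to $1$. If $\alpha<\frac12$, then at its far end $m\to0$, $\arg m\to\pi\alpha/(1-\alpha)$ and $|K|\to\infty$.

On the sides of the strip,
$$\arg K(iy)=\frac{\pi(1+\alpha)}2-A_\alpha(y),\qquad\arg K(1+iy)=\frac{\pi\alpha}2+A_{1-\alpha}(y)<\pi\alpha.$$
So $\mathcal C$ never meets $x=1$. If $\alpha\le\frac13$, it never meets $x=0$ either. If $\frac13<\alpha<\frac12$, it meets $x=0$ only at $iy_\alpha$, and it ends in $x<0$.

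Thus $\mathcal C\cap\mathcal S$ is an initial arc of $\mathcal C$, on which $|K|$ ranges over $(0,k_\alpha)$. Here $k_\alpha=\infty$ for $\alpha\le\frac13$, $k_\alpha=|K(iy_\alpha)|$ for $\frac13<\alpha<\frac12$, and $k_{1/2}=1$. In every case $w_c(\alpha)=w_*/k_\alpha$.

**The threshold.** If $w\le w_c(\alpha)$, then $wK(\mathcal S)$ avoids the two rays. So $H_\alpha^{-1}(wK)$ is holomorphic on $\mathcal S$.

If $w>w_c(\alpha)$, then $w|K|$ reaches $w_*$ at a point $m_*\in\mathcal C\cap\mathcal S$. A holomorphic extension $u(m)$ would agree with $H_\alpha^{-1}(wK(m))$ along the arc before $m_*$, so $u(m_*)$ would be a critical point of $H_\alpha$. Differentiating (11) would then give $K'(m_*)=0$, a contradiction.

The statement about NML follows from Theorems 4 and 6. ∎

## Appendix C. Proof of Proposition 10

**(i)** For $\alpha=\frac12$, equation (11) gives $\hat\theta(m)=\ln\frac m{1-m}+2\operatorname{arsinh}(wK(m)/2)$. With $z=2m-1$, it follows that
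$$I''(m)=\frac4{1-z^2}\left(1+\frac{w/2}{\sqrt{1-(1-w^2/4)z^2}}\right).\tag{12}$$
For $0\le b\le1$ and $p>0$, the functions $(1\pm bz)^{-p}$ are two-sided Laplace transforms of nonnegative measures on $-1<z<1$. This class is closed under sums and products. So for $w\le2$ we can write $I''(s)=\int e^{(s-1/2)v}\lambda(dv)$ with $\lambda$ finite and nonnegative.

Integrating twice shows that $nI$ is, up to an additive constant, the cumulant generating function of an infinitely divisible law, evaluated at $s-\frac12$. This is the criterion of Letac (2022, Proposition 3). Lemma 1(i) therefore applies with $\varepsilon=0$. The truncated Poisson and geometric families have $w=\sqrt2$ and $w=1$.

**(ii)** Write $I_w$ for the function $I$ of the family with weights $(1,w,1)$. Then $I_w\le0$ on $[0,1]$, and $I_2(m)=2m\ln m+2(1-m)\ln(1-m)$.

The second divided difference of $m\ln m$ at $m,\bar m,s$ equals $\int_0^\infty\frac{u\,du}{|m+u|^2(s+u)}$. That of $(1-m)\ln(1-m)$ is likewise nonnegative. Restricting the integral to $u\ge1$ gives
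$$I_2[m,\bar m,s]\ge\frac1{|m|+1}.$$
By (12), the singularities of $I_w''-I_2''$ at $z=\pm1$ are removable. As $w\downarrow2$, this difference is holomorphic on arbitrarily large discs and tends to zero locally uniformly.

Fix $\Lambda\ge2$ and let $B_\Lambda=[-\Lambda,1+\Lambda]\times(0,\Lambda]$. For $w>2$ close enough to $2$, we obtain
$$I_w(s)-\ell_m(s)\ge\frac{|s-m|^2}{2(|m|+1)}\qquad(m\in B_\Lambda,\ s\in[0,1]).$$
The right side is at least $\Lambda/4$ on the three outer sides. Moreover, $\operatorname{Im}\hat\theta$ is bounded on $B_\Lambda$, and $\sigma$ is the same as for $w=2$. The proof of Theorem 4 therefore applies on $B_\Lambda$. It gives a measure $\nu_n\ge0$ whose errors
$$b_j=e^{nI_w(j/(2n))}-\int e^{j\theta/2}\,\nu_n(d\theta),\qquad0\le j\le2n,$$
are uniformly $O(ne^{-n\Lambda/4})$.

We now correct these errors. On the rectangle $[0.4,0.6]\times[0.1,0.2]$, the quantities $|J|$ and $\partial_x\tau$ are bounded above and away from zero, and $\ell_m(0)$ is bounded, uniformly for $w$ near $2$. By symmetry, $\tau=0$ on $x=\frac12$. Hence $\nu_n$ dominates $e^{-An}$ times Lebesgue measure on some interval $[-b,b]$, with $A$ and $b$ independent of $\Lambda$ and $w$.

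Expanding in Legendre polynomials on $[e^{-b/2},e^{b/2}]$ shows, after enlarging $A$, that for all real $c_j$,
$$\sum_{j=0}^{2n}|c_j|\le e^{An}\int_{-b}^b\Big|\sum_{j=0}^{2n}c_je^{j\theta/2}\Big|\,d\theta.$$
By the Hahn–Banach theorem there is a real function $\varphi$ on $[-b,b]$ with $\int e^{j\theta/2}\varphi(\theta)\,d\theta=b_j$ for all $j$ and $|\varphi|\le e^{An}\max_j|b_j|$.

Choose $\Lambda>8A$, and then choose $w$. For large $n$ the measure $\nu_n+\varphi\,d\theta$ is nonnegative, and its transform equals $e^{nI_w}$ on $M_n$. So $\Delta_n=0$ by Lemma 1(i), while Theorem 9 shows that the strip property fails.

**(iii)** Let $d_j$ be the degree of the $j$-th family. If the claim fails, then along a subsequence of $j$ we can choose $n=n_j\ge4d_j$ with $\Delta_n=0$ for that family.

Every element of $d_j^{-1}\mathbb Z/\mathbb Z$ is a sum of fewer than $d_j$ values of $T_j$. So $M_n$ contains all multiples of $1/(nd_j)$ in $[\frac14,\frac34]$.

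We repeat Section 4.3 with the $j$-th family at horizon $n_j$. Since $Z_j\to Z$ locally uniformly, $r$ and $A'$ can be chosen independently of $j$. Inequality (8) holds with $N=d_j$, and its first term is zero. Its left side is therefore negligible.

In Step 2, the functions $\mu_j$ and $E_j$ converge to $\mu$ and $E$ uniformly on compact subsets of the domain $\mathcal D$ of the limit family. So (9) holds with $\mu_j$ in place of $\mu$, locally uniformly away from the critical points of $\mu$.

Suppose that $\mu(\theta)=\mu(\theta')$ at two noncritical points of $\mathcal D$. Hurwitz's theorem gives $\theta_j'\to\theta'$ with $\mu_j(\theta_j')=\mu_j(\theta)$, and (9) forces $\theta=\theta'$. Thus $\mu$ is injective on $\mathcal D$. Step 3 then shows that the limit family has the strip property, a contradiction. ∎
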